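# How much nonlinearity fits in a compact copositive reformulation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer rewrote mixed-binary quadratic programs with linear constraints as small linear programs over the completely positive cone. We study how much nonlinearity can be added, for exact reformulations whose constraints do not depend on the objective. For bounded problems with rational data and linear objectives, one arbitrary quadratic inequality can be added at polynomial cost. Two convex quadratic inequalities can force matrix blocks of total dimension $\Theta(2^n)$, with $n+1$ binary variables. For quadratic objectives, real multiples of a fixed continuous function on a cube, definable in an o-minimal structure, can be added at polynomial cost if and only if the function is piecewise linear-quadratic. The lower bounds cover linear formulations without a constraint qualification. They also cover all $C^1$, possibly nonconvex, formulations that satisfy Robinson's condition and whose KKT points are global minimizers. Copositive, completely positive, semidefinite and polyhedral cones are allowed, and the bounds stay exponential when arbitrary definable convex cones of dimension at most $n/4$ are added.

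**AMS classification:** 90C11; 90C26; 90C30

## 1. Introduction

This paper concerns the modelling power of the nonlinear conic program

$$
\underset{w\in\mathbb R^p}{\text{Minimize}}\ \ \langle c,\pi(w)\rangle,\qquad\text{subject to}\ \ g(w)\in\mathcal K,\tag{NCP}
$$

where $\pi\colon\mathbb R^p\to\mathbb R^N$ and $g\colon\mathbb R^p\to\mathbb E$ are of class $C^1$, and $\mathcal K$ is a closed convex cone in a Euclidean space $\mathbb E$. The vector $c$ holds the objective coefficients of the problem being modelled. We write $\Omega=g^{-1}(\mathcal K)$.

Burer [5] showed that mixed-binary quadratic programs with linear constraints take this form, with affine $\pi,g$ and a completely positive cone of linear order. He asked which other problems can be treated in this way. Fukuda, Gómez, Haeser and Mito [9] designed an augmented Lagrangian method for nonlinear programs over such intractable cones. Its feasible limit points are Karush-Kuhn-Tucker (KKT) points under Robinson's constraint qualification (CQ). They proposed to investigate whether *nonlinear* binary problems can be reformulated as *nonlinear* copositive programs.

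The question needs a requirement on the reformulation, since the equations $x_j(1-x_j)=0$ already give a useless one. We accept all linear conic formulations. We also accept all nonlinear ones for which the guarantee of [9] yields a solution, that is, Robinson's CQ holds and every KKT point is a global minimizer. Convexity is not required. Our results are as follows.

1. *One quadratic constraint can be added.* Take a bounded mixed-binary linear set with one more quadratic inequality, convex or not, and rational data. Its convex hull has a completely positive formulation that can be built in polynomial time (Theorem 3.1).
2. *Two cannot.* For an explicit set with two convex quadratic inequalities, no formulation with copositive, completely positive, semidefinite and polyhedral cones beats enumeration of the binary variables by more than a constant factor. With quadratic objectives, one convex quadratic inequality already forces exponential size (Theorem 4.1).
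3. *There is a dichotomy for objective terms.* Let $\phi$ be a continuous function on a cube, definable in an o-minimal structure. If $\phi$ is piecewise linear-quadratic, its real multiples can be added to Burer's objective at linear cost. Every other such $\phi$ forces exponential size (Theorem 4.3). One example is the cube of a single continuous variable.

Earlier reformulations for general quadratic constraints or polynomial objectives replace the completely positive cone by a generalized one [2, 6] or by a cone of tensors [15]. Santana and Dey [16] described the convex hull of one quadratic equation over a polytope by a disjunction of second-order cone sets, with no polynomial bound on its size. Fiorini, Massar, Patra and Tiwary [8], extending work of Maksimenko, gave compact completely positive formulations for all 0/1 polytopes whose vertices are recognized by small circuits. We use their circuit encoding.

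The well-known superpolynomial lower bounds concern polyhedral and semidefinite cones [12, 20]. They do not transfer to the completely positive cone, by [8]. The copositive cone also escapes the obstructions for semidefinite lifts, since it is not a spectrahedral shadow [3]. Products of small cones were studied in [1, 17]. We borrow cone factorizations from [10] and the use of generic smoothness from Scheiderer [18]. Our obstruction is different from his. It extracts a Cauchy matrix from the third derivatives of the objectives and bounds its rank by the size of the formulation.

The results have limitations. The lower bounds concern exact formulations in which $c$ enters only as displayed in (NCP), so they do not rule out approximations. The polynomial in item 1 is large, and that construction is not meant for computation.

### 1.1. Notations

- $\mathcal S^m$ is the space of symmetric $m\times m$ matrices, $A_T$ is a principal submatrix, and $a\vee b=(ab^T+ba^T)/2$.
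- $S^*=\{c:\langle c,s\rangle\ge0\ \ \forall s\in S\}$ is the dual cone of a set $S$.
- $Z\subseteq\mathbb R^m$ always denotes a finite union of polyhedral cones. We put $\mathcal C(Z)=\{A\in\mathcal S^m:a^TAa\ge0\ \ \forall a\in Z\}$. Its dual is the convex cone generated by $\{aa^T:a\in Z\}$.
- $\mathcal C^m=\mathcal C(\mathbb R^m_+)$ is the copositive cone and $(\mathcal C^m)^*$ is the completely positive cone. The semidefinite cone is $\mathcal C(\mathbb R^m)=\mathcal C(\mathbb R^m)^*$.
- A *mixed-binary linear set* consists of the points of a polytope with $x_j\in\{0,1\}$ for $j$ in a given set $J$.
- *Tame* means definable in one fixed o-minimal expansion of the real field. Semialgebraic objects are tame, and the structure may include $\exp$ and $\log$.

We use three facts from [7]. A tame family of nonempty sets has a tame selection. A tame subset of $\mathbb R$ is a finite union of points and intervals. The domain of a tame function splits into finitely many connected cells on which the function is $C^3$.

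## 2. General framework

A family of problems with feasible set $X$ and objectives $\langle c,f(x)\rangle$ is encoded by the set $S=f(X)$. Thus $S=X$ for linear objectives, and $S=\{(x,xx^T):x\in X\}$ for quadratic ones.

**Definition 2.1** (Admissible formulation). A triple $(\pi,g,\mathcal K)$ is a *formulation* of $S\subseteq\mathbb R^N$ if $S\subseteq\pi(\Omega)\subseteq\operatorname{conv}S$. It is *admissible* if one of the following holds:

- **(L)** $\pi$ and $g$ are affine;
- **(R)** Robinson's CQ, $0\in\operatorname{int}(g(w)+\operatorname{Im}Dg(w)-\mathcal K)$, holds at every $w\in\Omega$, and for every $c$ each KKT point of (NCP) is a global minimizer.

It has *type* $(d;k_1,\dots,k_r)$ if $\mathcal K$ is the product of

- a polyhedral cone of any size;
- copositive, completely positive and semidefinite cones of total dimension $d$;
- tame closed convex cones in $\mathbb R^{k_1},\dots,\mathbb R^{k_r}$.

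Condition (R) holds, for instance, if $\pi$ is affine, $g$ is concave with respect to $\mathcal K$, and there is a Slater point. The maps $\pi$ and $g$ need not be tame, and the number $p$ of variables is unrestricted.

We begin with three facts on copositive matrices. A *zero* of $A\in\mathcal C^m$ is a vector $\xi\ge0$ with $\xi^TA\xi=0$. The optimality conditions at $\xi$ give

$$
A\xi\ge0,\qquad (A\xi)_T=0,\qquad A_T\succeq0\qquad\text{for }T\subseteq\operatorname{supp}\xi.\tag{1}
$$

Item 2 below is a case of the error bounds of Luo and Sturm [14], and item 3 is close to the description of faces in [11]. We include short proofs.

**Lemma 2.2.**

1. *Every face of $\mathcal C(Z)^*$ has the form $\mathcal C(Z')^*$.*
2. *For each $A\in\mathcal C^m$ there is $C$ such that every $b\ge0$ lies within distance $C\sqrt{b^TAb}$ of a zero of $A$.*
3. *For each face $F$ of $\mathcal C^m$ there are finitely many $N_j\in F^*$ and a constant $C$ with the following property. Every $H\in F^*$ agrees on $F$ with some $Y+\sum_j\gamma_jN_j$, where $Y\in(\mathcal C^m)^*$, $\gamma\ge0$ and $\|Y\|+\|\gamma\|\le C\|H\|$.*

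*Proof.* 1. A proper face lies in an exposed face of smaller dimension than the cone. By induction it suffices to treat a face exposed by some $A\in\mathcal C(Z)$. This face is generated by the matrices $aa^T$ with $a\in Z$ and $a^TAa=0$. We must show that these $a$ form a finite union of polyhedral cones. Each piece of $Z$ is a linear image of an orthant, so we may take $Z=\mathbb R^m_+$. By (1), the set is then $\bigcup_T\{a\ge0:\operatorname{supp}a\subseteq T,\ A_Ta_T=0\}$.

2. Choose one zero $\zeta_i$ of $A$ for each nonempty support that a zero can have. Call $\tilde b\ge0$ *reduced* if its support contains no $\operatorname{supp}\zeta_i$. The reduced unit vectors form a compact set without zeros. Hence $\tilde b^TA\tilde b\ge\eta\|\tilde b\|^2$ for all reduced $\tilde b$ and some $\eta>0$. Repeatedly subtracting maximal multiples of the $\zeta_i$, we write any $b\ge0$ as

$$
b=\tilde b+\sum_i\lambda_i\zeta_i,\qquad\lambda\ge0,\quad\tilde b\text{ reduced}.\tag{2}
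$$

By (1), all terms in the resulting expansion of $\delta^2:=b^TAb$ are nonnegative. So there is $C_1$, depending only on $A$, such that $\|\tilde b\|\le C_1\delta$, and $\min\{\lambda_i,\lambda_j\}\le C_1\delta$ whenever $\zeta_i^TA\zeta_j>0$. The sum of the terms $\lambda_i\zeta_i$ with $\lambda_i>C_1\delta$ is the required zero.

3. Apply (2) with a matrix $A\in\operatorname{ri}F$. Each $\zeta_i$ is then a zero of all matrices in $F$, so $\zeta_i\vee e_l\in F^*$ for every coordinate vector $e_l$, by (1). Let the $N_j$ be those of these matrices that have positive inner product with $A$. The others vanish on $F$.

Let $\Sigma$ consist of the $N_j$ and of the matrices $\tilde b\tilde b^T$ with $\tilde b$ a reduced unit vector. This set is compact and $\langle A,\cdot\rangle$ is positive on it. Its projection onto $\operatorname{span}F$ therefore generates a closed convex cone. That cone contains the projection of $(\mathcal C^m)^*$, because

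$$
bb^T=\tilde b\tilde b^T+\sum_i\lambda_i\,\zeta_i\vee(b+\tilde b).
$$

Since $F=\mathcal C^m\cap\operatorname{span}F$, the projection of $(\mathcal C^m)^*$ is dense in that of $F^*$. Hence $H$ agrees on $F$ with a nonnegative combination of elements of $\Sigma$. Pairing with $A$ bounds the sum of the weights by a multiple of $\|H\|$. ∎

The next lemma removes the nonlinearity of $\pi$ and $g$. In case (R) we linearize at a single point. For the relation between absence of spurious stationary points and tangent cones, see also [13].

**Lemma 2.3.** *Let $S\ni0$ be tame, with an admissible formulation of type $(d;k_1,\dots,k_r)$. Then there are a cone $\mathcal L$, a tame map $A\colon S\to\mathcal L$, a map $B\colon S^*\to\mathcal L^*$ and a constant $C$ such that*

$$
\langle c,s\rangle=\langle B(c),A(s)\rangle,\qquad\|B(c)\|\le C\|c\|\qquad(s\in S,\ c\in S^*).\tag{3}
$$

*The cone $\mathcal L$ is a product of half-lines $\mathbb R_+$, cones $\mathcal C(Z)$ or $\mathcal C(Z)^*$ in matrix spaces of total dimension $d$, and tame closed convex cones in $\mathbb R^{k_1},\dots,\mathbb R^{k_r}$.*

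*Proof.* *Case (L).* Let $F$ be the smallest face of $\mathcal K$ containing $g(\Omega)$. Then $g(w^0)\in\operatorname{ri}F$ for some $w^0\in\Omega$. For $c\in S^*$ the optimal value of (NCP) is zero. Conic duality under Slater's condition, relative to $\operatorname{span}F$, gives $B(c)\in F^*\cap\operatorname{span}F$ with

$$
\langle c,\pi(w)\rangle=\langle B(c),g(w)\rangle\qquad\text{whenever }g(w)\in\operatorname{span}F.
$$

Taking $w=w^0$ gives the norm bound. Set $A(s)=g(w)$ for any $w\in\Omega$ with $\pi(w)=s$. Then (3) holds with $\mathcal L=F$.

*Case (R).* Fix $\bar w\in\Omega$ with $\pi(\bar w)=0$, and consider the linear space

$$
\mathcal D=\{(c,B):D\pi(\bar w)^*c=Dg(\bar w)^*B,\ \langle B,g(\bar w)\rangle=0\}.
$$

The point $\bar w$ is a global minimizer exactly when $c\in S^*$. Minimizers are KKT points under Robinson's CQ [4], and the converse is part of (R). Hence $c\in S^*$ if and only if $(c,B)\in\mathcal D$ for some $B\in\mathcal K^*$. Let $B(c)$ be such a multiplier. Robinson's CQ excludes $(0,B)\in\mathcal D$ with $0\ne B\in\mathcal K^*$, so the norm bound follows by compactness.

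Let $F$ be the smallest face of $\mathcal K^*$ containing all multipliers for all $c$. Some multiplier lies in $\operatorname{ri}F$. For $s\in S$, the functional $\langle c,s\rangle$ is nonnegative on $\{(c,B)\in\mathcal D:B\in F\}$. By the same duality theorem, it equals $\langle B,A(s)\rangle$ there for some $A(s)\in F^*$. So (3) holds with $\mathcal L=F^*$.

*The factors.* In both cases $F$ is a product of faces. Faces of completely positive and semidefinite cones have the form $\mathcal C(Z)^*$ by Lemma 2.2, item 1. For a face of $\mathcal C^m$ we use item 3. We replace an element $G$ of the face by $(G,(\langle N_j,G\rangle)_j)$, and an element $H$ of its dual by $(Y,\gamma)$. This preserves (3) and produces half-lines together with $\mathcal C^m$ or its dual. A polyhedral factor $R\mathbb R^t_+$ of $\mathcal L$ becomes an orthant on replacing $R\lambda$ by $\lambda$ and $B$ by $R^TB$. Faces and duals of tame cones are tame.

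Finally, keep the map $B$ fixed. The identities in (3) are linear equations in $(s,A(s))$, and finitely many of them imply the others. So $A$ can be chosen tame. ∎

### 2.1. A lower bound from third derivatives

For $v=(v_0,\dots,v_n)$ with positive entries and $z\in\{0,1\}^n$, put

$$
u_z=\sum_{i=1}^nv_iz_i,\qquad\beta_z=v_0+u_z.
$$

Our model objective is $(\beta_zh-\varepsilon)^2+h^3$. It almost vanishes at $h=\varepsilon/\beta_z$, for all $z$ at once. The next definition records what we need from it.

**Definition 2.4** (Cubic pattern). A tame set $S\ni0$ has a *cubic pattern of order $n$* if there are tame curves $s_z\colon(0,1)\to S$, $z\in\{0,1\}^n$, and a number $v_*$ with the following property. For every $\tau\in(0,1)$ and every positive $v$ with $v_0\ge v_*$, there are vectors $c_\varepsilon\in S^*$ converging to some $c_0$ as $\varepsilon\downarrow0$, and a number $\nu\ne0$, such that for all $z$

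$$
\langle c_\varepsilon,s_z(\tau+\varepsilon/\beta_z)\rangle=o(\varepsilon^2),\qquad\frac{d^3}{d\theta^3}\langle c_0,s_z(\theta)\rangle\Big|_{\theta=\tau}=\nu.
$$

We now bound what one factor of $\mathcal L$ can contribute to this third derivative. Let $\mathcal H$ be a closed convex cone and let $A_z\colon(0,1)\to\mathcal H$ be tame curves. A vector $\omega=(\omega_z)_z$ is a *contribution at $(\tau,v)$* if there are sequences $\varepsilon_l\downarrow0$ and $B_l\to B$ in $\mathcal H^*$ such that, for all $z$,

$$
\langle B_l,A_z(\tau+\varepsilon_l/\beta_z)\rangle=o(\varepsilon_l^2),\qquad\omega_z=\frac{\langle B,A_z'''(\tau)\rangle}{\beta_z}.\tag{4}
$$

**Lemma 2.5.** *For all but finitely many $\tau$, the following statements hold.*

1. *If $\mathcal H=\mathbb R_+$, every contribution is zero.*
2. *If $\mathcal H$ is $\mathcal C(Z)^*$ or $\mathcal C(Z)$ in $\mathcal S^m$ and $v_1,\dots,v_n$ are fixed, the contributions for all $v_0$ lie in one subspace of dimension at most $3\dim\mathcal S^m$.*
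3. *If $\mathcal H\subseteq\mathbb R^k$, then for almost every $v$ each contribution has at most $4^k$ nonzero entries.*

*Proof.* We may assume that all $A_z$ are $C^3$ near $\tau$. Curves and derivatives written without an argument are evaluated at $\tau$, and $\theta_{lz}=\tau+\varepsilon_l/\beta_z$.

We use one elementary fact. Suppose that functions $\psi_l$ are nonnegative and have uniformly bounded second derivatives on a fixed neighborhood of $\lim t_l$. Then

$$
\psi_l(t_l)=o(\varepsilon_l^2)\quad\text{implies}\quad\psi_l'(t_l)=o(\varepsilon_l).\tag{5}
$$

This follows by evaluating $\psi_l$ at $t_l\pm\delta\varepsilon_l$ with $\delta>0$ arbitrarily small.

*Item 1.* Outside finitely many $\tau$, each $A_z$ vanishes near $\tau$ or is positive at $\tau$. In the second case (4) gives $B=0$.

*Item 2 for $\mathcal H=\mathcal C(Z)^*$.* By Carathéodory's theorem and tame selection, $A_z(\theta)$ is a finite sum $\sum_ia_{zi}(\theta)a_{zi}(\theta)^T$. Here $a_{zi}=R_i\lambda_{zi}$, the columns of $R_i$ generate a piece of $Z$, and $\lambda_{zi}\ge0$ is tame. Discard the finitely many $\tau$ near which some $\lambda_{zi}$ is not $C^3$ or changes support.

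Fix $a=a_{zi}$. For $\theta$ near $\tau$ and small $|t|$, both $a(\theta)+ta''$ and $a+ta'''$ lie in $Z$. All terms of the sum pair nonnegatively with $B_l$, so $a(\theta_{lz})^TB_la(\theta_{lz})=o(\varepsilon_l^2)$. In the limit $a^TBa=0$, and hence $a^TBa'''=0$. Apply (5) at $t=0$ to the quadratic form of $B_l$ along $a(\theta_{lz})+ta''$. This gives $a(\theta_{lz})^TB_la''=o(\varepsilon_l)$, that is,

$$
\frac{a^TB_la''}{\varepsilon_l}\longrightarrow-\frac{(a')^TBa''}{\beta_z}.
$$

Since $\langle B,(aa^T)'''\rangle=2a^TBa'''+6(a')^TBa''$, we obtain

$$
\omega_z=-6\lim_l\Big\langle\frac{B_l}{\varepsilon_l},\ \sum_ia_{zi}\vee a_{zi}''\Big\rangle.
$$

So $\omega$ lies in the range of a fixed linear map on $\mathcal S^m$, because that range is closed.

*Item 2 for $\mathcal H=\mathcal C(Z)$.* Let $V$ be spanned by the entries of $A_z$, $A_z'$ and $u_zA_z'$, regarded as functions of $z$. We show that $\omega\in V$.

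Write $B_l$ as a sum of a fixed number of terms $(Rb_l)(Rb_l)^T$, where the columns of $R$ generate a piece of $Z$ and $b_l\ge0$. The vectors $Rb_l$ are bounded because $\operatorname{tr}B_l$ is. By Carathéodory's theorem, the $b_l$ can be chosen bounded too. After passing to a subsequence, it suffices to treat one term. Replacing $A_z$ by $R^TA_zR$ does not enlarge $V$. We may thus assume that the $A_z(\theta)$ are copositive and that $B_l=b_lb_l^T$ with $0\le b_l\to b$.

By tameness, the following hold near $\tau$ for all but finitely many $\tau$, for every $z$ and every index set $T$:

- the constant of Lemma 2.2, item 2, for $A_z(\theta)$ can be chosen bounded;
- $A_z(\theta)_T$ is positive semidefinite for all $\theta$ or for none;
- $\sum_zA_z(\theta)_T$ has constant rank.

Pass to a subsequence along which every coordinate of $b_l/\varepsilon_l$ has a limit in $[0,\infty]$. Let $T$ index the nonzero limits, so that $\operatorname{supp}b\subseteq T$. By (4) and Lemma 2.2, $b_l$ is within $o(\varepsilon_l)$ of a zero of $A_z(\theta_{lz})$. For large $l$ the support of this zero contains $T$, and its other entries are $o(\varepsilon_l)$. Restrict all vectors and matrices to $T$. Then (1) gives

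$$
A_z(\theta)\succeq0\ \text{ near }\tau,\qquad A_z(\theta_{lz})b_l=o(\varepsilon_l).
$$

Hence $A_zb=0$ and $A_zb_l/\varepsilon_l\to-A_z'b/\beta_z$. The map $e\mapsto(A_ze)_z$ has closed range, so a single vector $e$ satisfies $A_ze=-A_z'b/\beta_z$ for all $z$.

The common kernel of the $A_z(\theta)$ is the kernel of their sum and has constant dimension. It therefore contains a $C^3$ curve $b(\theta)$ with $b(\tau)=b$. Differentiating $A_z(\theta)b(\theta)=0$ gives $A_z'b=-A_zb'$, so $y_z=e-b'/\beta_z$ lies in $\ker A_z$. The nonnegative function $y_z^TA_z(\theta)y_z$ vanishes at $\tau$, so $y_z^TA_z'y_z=0$. These two facts read

$$
\frac{A_zb'}{\beta_z}=A_ze,\qquad\frac{(b')^TA_z'b'}{\beta_z}=2e^TA_z'b'-\beta_z\,e^TA_z'e.
$$

Next compare the cubic terms in $b^TA_z(\theta)b=(b(\theta)-b)^TA_z(\theta)(b(\theta)-b)$. They give

$$
\tfrac16b^TA_z'''b=(b')^TA_z'b'+(b'')^TA_zb'.
$$

Consequently

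$$
\tfrac16\omega_z=2e^TA_z'b'-(v_0+u_z)\,e^TA_z'e+(b'')^TA_ze.
$$

The vectors $e,b',b''$ do not depend on $z$, so $\omega\in V$.

*Item 3.* Apply (5) to $\langle B_l,A_z(\cdot)\rangle$ at $\theta_{lz}$. It gives $\langle B_l/\varepsilon_l,A_z'\rangle\to-\langle B,A_z''\rangle/\beta_z$. By closedness of the range again, some $E\in\mathbb R^k$ satisfies $\langle E,A_z'\rangle=\langle B,A_z''\rangle/\beta_z$ for all $z$.

The function $\langle B,A_z(\cdot)\rangle$ is nonnegative and vanishes at $\tau$. If its second derivative vanishes there, so does its third. Hence, on $T=\operatorname{supp}\omega$,

$$
\beta_z=\langle B,A_z''\rangle/\langle E,A_z'\rangle.
$$

For fixed $T$, as $(B,E)$ varies, the right-hand sides form a semialgebraic subset of $\mathbb R^T$ of dimension at most $2k$. An affine space of dimension $j$ contains at most $2^j$ points of $\{0,1\}^n$. So if $|T|>4^k$, the linear map $v\mapsto(\beta_z)_{z\in T}$ has rank greater than $2k$, and $v$ lies in a null set. There are finitely many $T$. ∎

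**Theorem 2.6.** *If $S$ has a cubic pattern of order $n$, every admissible formulation of $S$ of type $(d;k_1,\dots,k_r)$ satisfies*

$$
3d+\sum_{j=1}^r4^{k_j}\ \ge\ 2^n.\tag{6}
$$

*Proof.* Take $A$ and $B$ from Lemma 2.3, and split the curves $A(s_z(\theta))$ according to the factors of $\mathcal L$. Choose $\tau$ at which Lemma 2.5 applies to every factor. By Fubini's theorem, we can fix $v_1,\dots,v_n$ such that the $u_z$ are distinct and, for almost every $v_0$, the conclusion of item 3 holds for the $r$ tame factors.

Take such a $v_0\ge v_*$. The vectors $B(c_\varepsilon)$ stay bounded as $\varepsilon\downarrow0$, so they converge to some $\bar B$ along a sequence. By (3), $\langle c_0,s\rangle=\langle\bar B,A(s)\rangle$ on $S$. Each factor adds a nonnegative term to $\langle c_\varepsilon,s_z(\tau+\varepsilon/\beta_z)\rangle$, so each term is $o(\varepsilon^2)$. Differentiating three times shows that

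$$
\Big(\frac{\nu}{v_0+u_z}\Big)_z
$$

is a sum of contributions, one from each factor.

The contributions of the matrix factors lie in a subspace of dimension at most $3d$ that does not depend on $v_0$. Those of the tame factors are supported in a set $T$ with $|T|\le\sum_j4^{k_j}$, and one set $T$ occurs for infinitely many $v_0$. The corresponding vectors $(1/(v_0+u_z))_{z\notin T}$ span the whole space. Indeed, a rational function $\sum_zy_z/(v_0+u_z)$ with infinitely many zeros has $y=0$, because the $u_z$ are distinct. Thus $2^n-|T|\le3d$. ∎

In particular, $d+r\ge2^{n/2}/3$ when all $k_j\le n/4$. Exponential cones, power cones, or any other fixed finite library of tame convex cones leave the bound exponential.

## 3. A completely positive formulation for one quadratic constraint

We use Burer's theorem in the following form [5, Section 2]. Suppose that $\{x\ge0:Ax=b\}$ is bounded and satisfies $x_j\le1$ for $j\in J$. Let $X\neq\emptyset$ be its subset with $x_j\in\{0,1\}$ for $j\in J$. Then $\operatorname{conv}\{(x,xx^T):x\in X\}$ is the set of pairs $(x,Y)$ with

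$$
\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\text{ completely positive},\quad Ax=b,\quad(AYA^T)_{ii}=b_i^2\ \ \forall i,\quad Y_{jj}=x_j\ \ \forall j\in J.\tag{7}
$$

After a translation and the addition of slack variables, this applies to every nonempty mixed-binary linear set. We also recall the McCormick inequalities. For $y\in[0,1]$ and binary $z_i$, the equation $t=yz_1\cdots z_l$ is equivalent to

$$
0\le t\le y,\qquad t\le z_i\ \ \forall i,\qquad t\ge y-\sum_i(1-z_i).\tag{8}
$$

**Theorem 3.1.** *Let $X=\{x\in P:x_j\in\{0,1\}\ \forall j\in J,\ q(x)\le0\}$. Here $P\subseteq\mathbb R^N$ is a polytope given by rational inequalities, $q$ is any rational quadratic polynomial, and the data have encoding length $L$. In time polynomial in $L$, one can construct an affine section of a completely positive cone and a linear map that takes it onto $\operatorname{conv}X$.*

*Proof.* Let $\widehat X$ be the convex cone generated by $\{1\}\times X$, and let $\hat q$ be the homogenization of $q$. We cover the extreme rays of $\widehat X$ by quadratic images of polytopes, and then apply (7). Below, "short" means of encoding length polynomial in $L$, and $2^{\rm poly}$ stands for $2$ raised to a polynomial in $L$.

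*Step 1: patches.* Let $x^1,\dots,x^k\in P$, $k\le N+1$, be rational points with the same binary values on $J$. Let $W$ have columns $(1,x^i)$, and write $Q(\lambda)=\hat q(W\lambda)=\lambda^TM\lambda$ with $M$ symmetric. If $\lambda\ge0$ and $Q(\lambda)\le0$, then $W\lambda\in\widehat X$.

Choose a set $T\subseteq\{1,\dots,k\}$, a rational vector $p$ supported in $T$ with $Q(p)\le0$, a sign $\sigma$, and rational $\tilde y\in\mathbb R^k$ and $\rho>0$. Define

$$
\Phi(y)=\sigma\big(2(p^TMy)\,y-Q(y)\,p\big),
$$

$$
Y=\{y:\|y-\tilde y\|_\infty\le\rho,\ \ \sigma p^TMy\ge0,\ \ y_j\ge0\ \forall j\notin T\}.
$$

We call $(W\Phi,Y)$ a *patch* if, for each $j\in T$, the constant coefficient of the polynomial $\delta\mapsto\Phi_j(\tilde y+\rho\delta)$ is at least the sum of the absolute values of its other coefficients.

For a patch, $\Phi\ge0$ on $Y$. This follows from the coefficient test for $j\in T$, and from $p_j=0$ for $j\notin T$. Expanding gives

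$$
Q(\Phi(y))=Q(y)^2Q(p)\le0.
$$

Thus $W\Phi(Y)\subseteq\widehat X$. We also regard the constant map $(1,x)$, for a rational $x\in X$, as a patch. Whether given data define a patch can be checked in polynomial time.

*Step 2: short patches cover the extreme points.* Let $x\in X$ be an extreme point of $\operatorname{conv}X$. Fix the coordinates in $J$ at their values in $x$. By Carathéodory's theorem, $(1,x)=W\lambda$ with $\lambda>0$, where the $x^i$ are affinely independent vertices of the resulting polytope. These vertices are short, so we may assume $k\ge2$.

By extremality, no $e\notin\mathbb R\lambda$ satisfies $Q(\lambda\pm te)\le0$ for all small $t$. Hence

$$
Q(\lambda)=0,\qquad Q(e)>0\ \text{ whenever }\lambda^TMe=0\text{ and }e\notin\mathbb R\lambda.\tag{9}
$$

In particular $\ker M\subseteq\mathbb R\lambda$. If $M$ is singular, then $\lambda$ spans its kernel, so $x$ is a short rational point. Otherwise (9) shows that $M$ has exactly one negative eigenvalue.

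On every face of the unit simplex, $Q$ has a short minimizer [19]. So there is $\Delta=2^{\rm poly}$ such that $\|M\|,\|M^{-1}\|\le\Delta$ and each of these minimum values is zero or has modulus at least $1/\Delta$. Put $\eta=1/(8k\Delta^2)$ and $T=\{j:\lambda_j\ge\eta\}$. Let $p$ be a short minimizer of $Q$ on the face indexed by $T$. Moving the mass of $\lambda$ outside $T$ to a coordinate in $T$ changes $Q$ by at most $4k\eta\Delta<1/\Delta$. Therefore $Q(p)=0$ or $Q(p)\le-1/\Delta$.

Write $M=G^T\operatorname{diag}(-1,1,\dots,1)G$ with $\|G\|,\|G^{-1}\|\le\sqrt\Delta$. Then

$$
G\lambda=a(1,\omega),\qquad Gp=b(1,\xi),\qquad\|\xi\|\le1=\|\omega\|,
$$

and $|a|^{\pm1},|b|^{\pm1}\le2^{\rm poly}$. We have

$$
\kappa:=2|p^TM\lambda|=|ab|\big(\|\omega-\xi\|^2+1-\|\xi\|^2\big).
$$

If $\kappa=0$, then $\lambda=p$ and $x$ is short. Otherwise take $\sigma=\operatorname{sign}(p^TM\lambda)$, so that $\Phi(\lambda)=\kappa\lambda$. There are two cases.

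- If $Q(p)\le-1/\Delta$, then $\kappa\ge|a/b|/\Delta$. Put $y=\lambda/\sqrt\kappa$.
- If $Q(p)=0$, adding a multiple of $p$ to $y$ changes neither $\Phi(y)$ nor $p^TMy$. Put $y=(\lambda-(a/b)p)/\sqrt\kappa$. Then $\|Gy\|^2=|a/b|$.

In both cases $\Phi(y)=\lambda$, $\|y\|\le2^{\rm poly}$, $\sigma p^TMy\ge0$, and $y_j\ge0$ for $j\notin T$. Round $y$ to $\tilde y\in\rho\mathbb Z^k$. For a sufficiently small $\rho=2^{-\rm poly}$, the nonconstant coefficients in the test have absolute sum at most $\eta/2$. Since $\Phi_j(y)\ge\eta$ for $j\in T$, the test is passed. So $(1,x)$ lies in the image of a short patch.

*Step 3: encoding all short patches at once.* A Boolean circuit of polynomial size reads the data of a short patch and checks them. It outputs, in binary, integer coefficients for the inequalities of its polytope and for a positive multiple of its map. If the check fails, it outputs the zero map and trivial inequalities.

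As in [8], represent the wires by binary variables and the gates by linear inequalities. Add continuous variables $y\in[-2^{\rm poly},2^{\rm poly}]^{N+1}$. Using (8) after rescaling, add the product of each output bit with each $y_i$. The condition $y\in Y$ is now linear, and the output map is quadratic in all the variables.

We obtain a nonempty mixed-binary linear set $X'$ of polynomial size and a quadratic map $\Psi$ with $\Psi(X')\subseteq\widehat X$. By Step 2, $\Psi(X')$ generates $\widehat X$. Apply (7) to $X'$ and homogenize, with the corner entry as a variable. The set (7) is compact, so the result is the cone over it. A linear map induced by $\Psi$ takes this cone onto $\widehat X$. Fixing the first coordinate of the image at $1$ gives $\operatorname{conv}X$. ∎

The theorem covers one second-order cone constraint, which is a quadratic inequality together with a linear one. It also covers any number of Euclidean ball constraints, since they can share one inequality $\|x\|^2\le t$.

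## 4. Problems without compact formulations

Both constructions below use binary variables $z_0,\dots,z_n$ with $z_i\le z_0$, and all variables vanish when $z_0=0$. This puts the origin in $S$. We write objectives only for $z_0=1$, and constant terms are understood to be multiplied by $z_0$.

### 4.1. Two convex quadratic constraints

Let $X_n$ have these binary variables and continuous variables $\theta,t_1,t_2\in[0,z_0]$, subject to

$$
\theta^2\le t_1,\qquad t_1^2\le t_2.
$$

Using (8), add continuous variables for the products $z_iz_j$, $z_iz_j\theta$ and $z_iz_jt_1$, for $0\le i\le j\le n$. The description has $O(n^2)$ variables and constraints. Let $X_n'$ be obtained by deleting $t_2$ and its constraints.

**Theorem 4.1.** *Every admissible formulation of type $(d;k_1,\dots,k_r)$ of $X_n$, or of $\{(x,xx^T):x\in X_n'\}$, satisfies (6). Among admissible formulations of $X_n$ with $r=0$, the least $d$ lies between $2^n/3$ and $6\cdot2^n$.*

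*Proof.* Let $s_z(\theta)$ be the point of $X_n$ with $z_0=1$, $t_1=\theta^2$ and $t_2=\theta^4$. For $\tau\in(0,1)$, $v_0\ge3$ and $\varepsilon\ge0$, let $c_\varepsilon$ be the linear objective

$$
\beta_z^2(t_1-2\tau\theta+\tau^2)-2\varepsilon\beta_z(\theta-\tau)+\varepsilon^2+t_2-6\tau^2t_1+8\tau^3\theta-3\tau^4.
$$

For fixed $z$ and $\theta$, it increases with $t_1$ and $t_2$. Its minimum is therefore attained at $s_z(\theta)$, where it equals

$$
(\beta_zh-\varepsilon)^2+h^3(\theta+3\tau),\qquad h=\theta-\tau.
$$

This is nonnegative for $h\ge0$. For $h<0$ it is at least $9h^2-4|h|^3\ge0$. At $h=\varepsilon/\beta_z$ it is $O(\varepsilon^3)$, and its third derivative at $h=0$ is $24\tau$. So $X_n$ has a cubic pattern of order $n$, and Theorem 2.6 applies. For $X_n'$, replace $t_2$ by $t_1^2$ in the objective.

For the upper bound, take the usual disjunctive formulation. It has a weight $\eta_z\ge0$ for each $z\in\{0,1\}^n$, with $\sum_z\eta_z\le1$, and variables $\theta_z,t_{1z},t_{2z}\in[0,\eta_z]$ satisfying $\theta_z^2\le\eta_zt_{1z}$ and $t_{1z}^2\le\eta_zt_{2z}$. This uses two semidefinite blocks of dimension three for each $z$. ∎

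### 4.2. One nonlinear term in the objective

A function $\phi\colon[0,1]^k\to\mathbb R$ is *piecewise linear-quadratic* if the cube is a finite union of polytopes on each of which $\phi$ is a polynomial of degree at most two. We first show that every other continuous tame function yields a nonzero third derivative after a partial minimization.

**Lemma 4.2.** *Let $\phi\colon[0,1]^k\to\mathbb R$ be continuous, tame and not piecewise linear-quadratic. Then there are a polytope $P\subseteq[0,1]^k$, an affine map $\ell$ of $P$ onto $[0,1]$, a quadratic polynomial $q$ and a sign $\sigma$ such that*

$$
\psi(\theta)=\min\{\sigma\phi(y)+q(y):y\in P,\ \ell(y)=\theta\}
$$

*is $C^3$ on $[0,1]$ with $\psi'''>0$. If $\phi$ is convex or $k=1$, one can take $\sigma=1$.*

*Proof.* It suffices to make $\psi$ of class $C^3$ with $\psi'''\ne0$ on some interval. We can then shrink $P$ and rescale or reflect $\ell$.

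Split the cube into cells on which $\phi$ is $C^3$. If $D^3\phi\ne0$ somewhere in an open cell, take $\sigma=1$, $q=0$ and a suitable short segment as $P$.

Otherwise $\phi$ is quadratic on each open cell. By continuity, it agrees at every point with one of finitely many distinct quadratics $q_i$. Put $\Sigma=\bigcup_{i\ne j}\{q_i=q_j\}$. On each component of $(0,1)^k\setminus\Sigma$, the function $\phi$ is a single $q_i$. Outside a closed semialgebraic set $\Sigma'$ of dimension at most $k-2$, the set $\Sigma$ is a smooth hypersurface.

The finitely many hyperplanes contained in $\Sigma$ cut the open cube into convex regions. Since $\phi$ is not piecewise linear-quadratic, it is not a single quadratic on some region $O$. This cannot happen if $k=1$. The set $O\setminus\Sigma'$ is connected, so $\phi$ changes from some $q_i$ to a different $q_j$ across a smooth piece $\Gamma$ of $\Sigma\cap O$.

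The polynomial $\rho=q_i-q_j$ vanishes on $\Gamma$. No open part of $\Gamma$ lies in a hyperplane, since that hyperplane would be contained in $\Sigma$ and would meet $O$. The set $\{\nabla\rho=0\}$ is empty or a proper affine subspace, so $\nabla\rho\ne0$ at some point of $\Gamma$. Near that point,

$$
\phi=\tfrac12(q_i+q_j)+\tfrac\sigma2|\rho|
$$

for a sign $\sigma$, which is $1$ if $\phi$ is convex.

Locally, $\Gamma$ is the graph of a smooth function whose Hessian does not vanish identically. Hence there is a plane with affine coordinates $(\theta,t)$ that meets $\Gamma$ in a graph $t=\gamma(\theta)$, with $\gamma''\ne0$ and $\partial_t\rho\ne0$. Let $P$ be a small rectangle in this plane that the graph crosses from left to right, and let $\ell=\theta$.

For small $\delta>0$, the minima over $t$ of $|\rho|/2+\delta t$ and of $|\rho|/2+\delta\theta t$ are attained on the graph. So both $\delta\gamma(\theta)$ and $\delta\theta\gamma(\theta)$ occur as $\psi$. Since $(\theta\gamma)'''=3\gamma''+\theta\gamma'''$, one of them has a nonzero third derivative. ∎

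For a mixed-binary linear set $X\subseteq[0,1]^k\times\mathbb R^{N-k}$, define

$$
S_\phi(X)=\{(x,\ xx^T,\ \phi(x_1,\dots,x_k)):x\in X\}.
$$

It encodes the minimization over $X$ of a quadratic function plus a real multiple of $\phi$.

**Theorem 4.3.** *Let $\phi\colon[0,1]^k\to\mathbb R$ be continuous and tame. Implied constants below depend only on $\phi$.*

1. *If $\phi$ is piecewise linear-quadratic, then for every nonempty mixed-binary linear set $X$ as above, with $N$ variables and $M$ inequalities, $S_\phi(X)$ has a linear formulation with one completely positive block of order $O(N+M)$.*
2. *Otherwise, for every $n$ there is such a set $X$, with $n+1$ binary variables and $O(n)$ variables and inequalities in all, for which every admissible formulation of $S_\phi(X)$ of type $(d;k_1,\dots,k_r)$ satisfies (6).*

*Proof.* Write $y=(x_1,\dots,x_k)$.

1. Let $\phi=q_i$ on polytopes $P_i$ that cover the cube. Introduce binary variables $\eta_i$ with sum one and vectors $y^i\in\eta_iP_i$ with sum $y$. Then $\phi(y)=\sum_i\hat q_i(\eta_i,y^i)$, where $\hat q_i$ is the quadratic form with $\hat q_i(1,\cdot)=q_i$. Apply (7).

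2. Translating $S_\phi(X)$, we may assume $\phi(0)=0$. Take $P,\ell,q,\sigma,\psi$ from Lemma 4.2. Let $X$ have the binary variables $z_i\le z_0$, the constraint $y\in z_0P$, and variables $\theta_0=z_0\ell(y)$ and $\theta_i=z_i\theta_0$. The first equation is linear in $(y,z_0)$, because $y=0$ when $z_0=0$. The others are expressed by (8).

When $z_0=1$, put $\theta=\ell(y)$ and $h=\theta-\tau$. Then $\beta_zh=\sum_{i=0}^nv_i(\theta_i-\tau z_i)$ is linear in the variables. Let $p_\tau$ be the Taylor polynomial of $\psi$ of degree two at $\tau$, and let $c_\varepsilon$ be the objective

$$
(\beta_zh-\varepsilon)^2+\sigma\phi(y)+q(y)-p_\tau(\theta).
$$

Select a tame minimizer $y(\theta)$ in the definition of $\psi$, and let $s_z(\theta)$ be the corresponding point of $S_\phi(X)$. For fixed $z$ and $\theta$ the objective is smallest there, with value

$$
(\beta_zh-\varepsilon)^2+\psi(\theta)-p_\tau(\theta).
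$$

The remainder $\psi-p_\tau$ has the sign of $h$ and modulus at most $C|h|^3$, where $C=\max\psi'''/6$. So the value is nonnegative whenever $v_0\ge\sqrt C$ and $\varepsilon\ge0$. It is $O(\varepsilon^3)$ at $h=\varepsilon/\beta_z$, and its third derivative at $h=0$ is $\psi'''(\tau)\ne0$. This is a cubic pattern of order $n$, and Theorem 2.6 applies. ∎

When $\phi$ is convex or univariate, these objectives give $\phi$ the weight one. The same pattern then lies in the set obtained by replacing the graph of $\phi$ with its epigraph. So in these cases item 2 persists when only nonnegative multiples of $\phi$ are allowed.

## 5. Concluding Remarks

For bounded mixed-binary programs with rational data, the number of quadratic inequalities that always permits a compact admissible copositive formulation is zero for quadratic objectives and one for linear objectives. Among continuous tame terms in a fixed number of variables, only the piecewise linear-quadratic ones can be added, with arbitrary real weight, to a quadratic objective.

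Passing from linear to nonlinear copositive programs, as proposed in [9], does not move these limits for exact, objective-independent formulations. Any $C^1$ formulation of our examples that violates (6) either fails Robinson's CQ or has, for some objective, a KKT point that is not a global minimizer.

We leave three questions open. Does Theorem 3.1 have an explicit version whose size is independent of the bit length of the data? Which single non-quadratic constraints admit compact formulations when the objective is linear? How does the least size grow with the accuracy when approximate formulations are accepted?

## References

1. G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. 3 (2019).
2. L. Bai, J.E. Mitchell, and J.-S. Pang, *On conic QPCCs, conic QCQPs and completely positive programs*, Math. Program. 159 (2016).
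3. M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.
4. J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
5. S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program. 120 (2009).
6. S. Burer and H. Dong, *Representing quadratically constrained quadratic programs as generalized copositive programs*, Oper. Res. Lett. 40 (2012).
7. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
8. S. Fiorini, S. Massar, M.K. Patra, and H.R. Tiwary, *Generalised probabilistic theories and conic extensions of polytopes*, arXiv:1310.4125.
9. M. Fukuda, W. Gómez, G. Haeser, and L.M. Mito, *Exploiting cone approximations in an augmented Lagrangian method for conic optimization*, arXiv:2406.00854.
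10. J. Gouveia, P.A. Parrilo, and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013).
11. O.I. Kostyukova and T.V. Tchemisova, *On equivalent representations and properties of faces of the cone of copositive matrices*, arXiv:2012.03610.
12. J.R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. STOC, 2015.
13. E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program. 209 (2025).
14. Z.-Q. Luo and J.F. Sturm, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer, 2000.
15. J. Peña, J.C. Vera, and L.F. Zuluaga, *Completely positive reformulations for polynomial optimization*, Math. Program. 151 (2015).
16. A. Santana and S.S. Dey, *The convex hull of a quadratic constraint over a polytope*, SIAM J. Optim. 30 (2020).
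17. J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim. 30 (2020).
18. C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. 2 (2018).
19. S.A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett. 36 (1990).
20. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
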